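# When Does Cluster Randomization Alone Identify Network Effects? An Entropy Criterion for Trials with Noncompliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cluster randomized trials (CRTs) with noncompliance, the spillover effect among never-takers is usually bounded with covariates that predict compliance, or identified by assuming principal ignorability. We show that, as clusters grow, it can become identified with neither. We consider binary outcomes under the network exclusion restriction and monotonicity of treatment receipt and outcomes. First, for every law of the observed data, we bound the bias of the principal ignorability formula by the overlap of two identified "information spectra," one for compliance and one for outcomes. The bound comes from a covariance inequality for two arbitrary finitely valued random vectors. Second, we study one-sided noncompliance with Reed–Frost epidemics on general contact networks, under positivity conditions on outside exposure and isolation. We determine the width of the sharp bounds up to constant factors and a term of order $n^{-1/2}$, where $n$ is the cluster size. If the shares of never-takers and compliers do not vanish, these bounds shrink to a point if and only if the joint entropy of the compliance types given covariates is $o(n)$. This can happen when no compliance classifier beats a coin flip and all bounds based on individual-level distributions stay wide. We also give finite-sample confidence sets for the never-taker effect that need no outcome model.

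*Keywords:* Bounds, Interference, Noncompliance, Optimal Transport, Partial Identification, Rate Distortion

## 1 Introduction

### 1.1 Motivation: Spillover Effects and the Limits of Compliance Classifiers

Suppose a CRT offers a vaccine, masks or a deworming drug to whole villages, and some residents refuse. Investigators want to know whether those who refuse are protected by those who accept. The treated villages reveal who the never-takers are. The control villages reveal who is infected without the intervention. No village reveals both.

Kang and Keele (2018) showed that, for this reason, the spillover effect among never-takers has in general no unbiased estimator. Park and Kang (2020) bounded it by predicting each individual's compliance type from covariates and passing the predictions to a linear program. Their bounds narrow as the classifier improves and reduce to a point when it is perfect. They note that these bounds are sharp only relative to the chosen classifier, and they leave uniformly valid inference for later work.

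This raises the question of how much a CRT reveals about network effects, and whether predicting compliance is the only way to learn them without further causal assumptions. We show that it is not. A CRT records entire *patterns* of refusal and of infection. If the two patterns are random in sufficiently different ways, no joint distribution can make them correlated. The conclusion of principal ignorability is then forced by the observed data.

### 1.2 Our Contributions and Prior Work

We work with binary outcomes and clusters of a common size $n$, and make three contributions.

1. For every law of the observed data, we bound the distance between each network effect and its principal ignorability formula by an identified quantity (Theorems 3.1 and 3.2). No model or weak dependence condition is used.
2. Under one-sided noncompliance and two conditions on the observed outcomes, we bound the width of the sharp bounds from both sides (Theorem 4.1). For Reed–Frost epidemics satisfying positivity conditions, this gives a necessary and sufficient condition for identification as $n\to\infty$ (Theorem 4.2). The law of compliance is unrestricted.
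3. We construct randomization-based confidence sets for the never-taker effect. They can use a classifier that outputs a long *list* of compliance patterns, of which only one needs to be nearly right (Theorems 5.1 and 5.2).

Other approaches to these effects use principal ignorability (Jo and Stuart, 2009; Ding and Lu, 2017) or Bayesian models with further identifying assumptions (Forastiere et al., 2016; Bhandari et al., 2026). Grilli and Mealli (2008) and Long and Hudgens (2013) sharpen bounds with covariates. Ji et al. (2023) obtain sharp covariate-assisted bounds from optimal transport duality, and our confidence sets use their idea that any feasible dual solution gives valid inference. With clusters as units, their formulation expresses the sharp bounds as a linear program of size exponential in $n$. Our results describe how wide its solution is.

The qualitative idea comes from ergodic theory, where a zero-entropy process and an i.i.d. process have only the independent stationary coupling (Furstenberg, 1967). Quantitatively, the largest covariance of an arbitrary vector with a Gaussian, sub-Gaussian or Rademacher vector is the subject of majorizing measure theory (Talagrand, 1987; Liu, 2025; Zadik, 2026; Liu and Zadik, 2026; Khribch and Chérief-Abdellatif, 2026). Theorem 3.1 extends the upper bound of that theory to *two* arbitrary laws, which to our knowledge is new. Its proof builds on the chaining of mutual information (Russo and Zou, 2020; Asadi et al., 2018). Our lower bound adapts the interpolation argument of Zadik (2026) and Liu and Zadik (2026). The additional step is to make the extremal coupling obey the causal restrictions.

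## 2 Setup

### 2.1 Review: Notation

There are $J$ clusters of $n$ individuals each. We omit the cluster index $j$ until Section 5. Let $X$ collect all pre-treatment information on a cluster and its members. To avoid measurability details, $X$ takes countably many values. Under assignment $z\in\{0,1\}$, let $D^{(z)}\in\{0,1\}^n$ be the treatment receipts and $Y^{(z)}\in\{0,1\}^n$ the outcomes, with $Y_i^{(z)}=1$ if individual $i$ escapes infection.

Products and inequalities of vectors are coordinatewise, and $\bar v$ is the average of the coordinates of $v$. For random vectors, $\mathrm{Cov}(V,W)=E\langle V-EV,W-EW\rangle$. Entropy $H$ and mutual information $I$ are in nats.

### 2.2 Review: Assumptions on Noncompliance and Interference

We use the assumptions of Park and Kang (2020), stated in terms of the variables above.

- **(A1)** (*Partial interference*) A cluster's receipts and outcomes depend only on its own assignment.
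- **(A2)** (*Cluster randomization*) A uniformly random set of $m$ clusters is treated, where $0<m<J$.
- **(A3)** (*Network exclusion restriction*) If $D^{(0)}=D^{(1)}$, then $Y^{(0)}=Y^{(1)}$.
- **(A4)** (*Monotone receipt*) $D^{(0)}\le D^{(1)}$.
- **(A5)** (*Monotone outcome*) $Y^{(0)}\le Y^{(1)}$.

The indicator vectors of the never-takers (NT), always-takers (AT) and compliers (CO) are $S=\mathbf 1-D^{(1)}$, $A=D^{(0)}$ and $\mathbf 1-S-A$. Noncompliance is *one-sided* if $A=0$.

### 2.3 Causal Estimands of Interest and Problem Statement

To discuss identification, we regard a cluster as a draw from a population. Define
$$
\pi_{\rm NT}=E\bar S,\qquad \theta_{\rm NT}=n^{-1}E\langle S,Y^{(1)}-Y^{(0)}\rangle,\qquad \tau_{\rm NT}=\theta_{\rm NT}/\pi_{\rm NT},
$$
and likewise for AT and CO, with $0/0=0$. The effects $\tau_{\rm NT}$ and $\tau_{\rm AT}$ are spillover effects, and $\tau_{\rm CO}$ is a total effect. The shares $\pi_t$ and the intent-to-treat effect $\theta_{\rm ITT}=\sum_t\theta_t$ are identified, so we study the $\theta_t$.

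The *observed law* consists of the laws of $(X,D^{(z)},Y^{(z)})$ for $z=0,1$. A joint law is *compatible* if it has these two margins and satisfies (A3)–(A5). The *sharp bounds* are the extremes of $\theta_t$ over compatible laws. Let $\mathcal W$ be their width for $\theta_{\rm NT}$. Under one-sided noncompliance, $\mathcal W$ is also the width for $\theta_{\rm CO}$.

For comparison, let $\mathcal W_{\rm ind}$ be the width when only the laws of $(X,D_i^{(z)},Y_i^{(z)})$, for each $i$ and $z$, must be matched. Every valid bound computed from these individual-level laws has width at least $\mathcal W_{\rm ind}$. This includes the population bounds of Park and Kang (2020), whatever the classifier.

## 3 Analyzing Network Effects Under an Arbitrary Observed Law

### 3.1 Overview

Consider a village made of neighborhoods of 25 people. Under treatment, a uniformly random half of the neighborhoods refuse and nobody is infected. Under control, nobody has access to the intervention and each person is infected independently with probability $1/2$.

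Each person is a never-taker with probability $1/2$, so no classifier is useful. Both $Y^{(0)}=S$ and $Y^{(0)}=\mathbf 1-S$ match the individual-level laws, so the individual-level bounds on $\tau_{\rm NT}$ are $[0,1]$.

Neither extreme is compatible, because infections in control villages do not fill whole neighborhoods. A neighborhood's infection rate has standard deviation $1/10$, and its refusal indicator has standard deviation $1/2$. By the Cauchy–Schwarz inequality, every compatible law has $\tau_{\rm NT}\in[0.4,0.6]$.

Here refusal and infection vary at different scales. We now define a notion of scale that needs no neighborhoods, geometry or model.

### 3.2 Information Spectra

For a finitely valued random vector $V\in\mathbb R^n$, Shannon's distortion-rate function is
$$
\mathcal E_V(r)=\inf\big\{E\|V-E(V\mid U)\|^2:\ I(V;U)\le r\big\},\qquad r\ge 0 .
$$
It is the variance left unexplained by the best description $U$ of $V$ that uses $r$ nats. It is convex and nonincreasing (Lemma A.1). We call its negative right derivative,
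$$
\lambda_V(r)=-\mathcal E_V'(r+),
$$
the *information spectrum* of $V$. The spectrum is nonincreasing, vanishes for $r\ge H(V)$, and integrates to the total variance of $V$. It is a nonlinear analogue of the ordered eigenvalues of the covariance matrix.

Define the *affinity* of $V$ and $W$ by
$$
\mathcal A(V,W)=\inf_{r\ge0}\Big\{\int_0^r\sqrt{\lambda_V(u)\lambda_W(u)}\,du+\mathcal E_V(r)\Big\}.
$$
It depends only on the two marginal laws, and it is at most $\int_0^\infty\sqrt{\lambda_V\lambda_W}$.

**Theorem 3.1.** *For finitely valued random vectors $V,W\in\mathbb R^n$ with any joint law,*
$$
|\mathrm{Cov}(V,W)|\le 17\int_0^\infty\sqrt{\lambda_V(r)\lambda_W(r)}\,dr .
$$
*If $V\in\{0,1\}^n$ and $W\in[-1,1]^n$, then also $|\mathrm{Cov}(V,W)|\le 17\,\mathcal A(V,W)$.*

Thus two vectors can be correlated only to the extent that their variance is explained by similar amounts of information. The first inequality has the form of von Neumann's trace inequality. When $W=V$, the integral equals the covariance. When $W$ is sub-Gaussian, $\lambda_W$ is bounded and we recover a rate-distortion integral bound of the kind in Liu (2025).

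### 3.3 Bounds Around the Principal Ignorability Formulas

Let $\mu_i^{(z)}(X)=E(Y_i^{(z)}\mid X,D_i^{(z)}=z)$, set to zero if the conditioning event is null. Principal ignorability would give
$$
\theta^\circ_{\rm NT}=n^{-1}E\langle S,Y^{(1)}-\mu^{(0)}\rangle,\qquad
\theta^\circ_{\rm AT}=n^{-1}E\langle A,\mu^{(1)}-Y^{(0)}\rangle,
$$
and $\theta^\circ_{\rm CO}=\theta_{\rm ITT}-\theta^\circ_{\rm NT}-\theta^\circ_{\rm AT}$. Define the residual vectors
$$
R^{(0)}=(\mathbf 1-D^{(0)})(Y^{(0)}-\mu^{(0)}),\qquad R^{(1)}=D^{(1)}(Y^{(1)}-\mu^{(1)}).
$$
Computing affinities from the conditional laws given $X$, put
$$
\mathcal A_{\rm NT}=n^{-1}E\,\mathcal A(S,R^{(0)}\mid X),\qquad
\mathcal A_{\rm AT}=n^{-1}E\,\mathcal A(A,R^{(1)}\mid X),
$$
and $\mathcal A_{\rm CO}=\mathcal A_{\rm NT}+\mathcal A_{\rm AT}$. All of these are functions of the observed law.

**Theorem 3.2.** *Suppose (A1)–(A5) hold. For every cluster size and every observed law, all compatible laws satisfy*
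$$
|\theta_t-\theta_t^\circ|\le 17\,\mathcal A_t,\qquad t\in\{\rm NT,AT,CO\}.
$$

When the affinity is small, unmeasured confounding between compliance and infection cannot be large, because it would have changed the law observed in one of the arms. This does not contradict Kang and Keele (2018), whose result concerns estimation over all populations.

## 4 Analyzing the Width of the Sharp Bounds

### 4.1 Conditions on the Observed Outcomes

We now ask when the sharp bounds, which use (A3)–(A5) in full, can be narrow. In this section, noncompliance is one-sided. The following conditions are imposed given $X$, with constants $L\ge1$ and $0<\kappa\le1/2$.

- **(B1)** (*Bounded within-cluster spectrum*) The spectrum of $Y^{(0)}-\bar Y^{(0)}\mathbf 1$ is at most $L$.
- **(B2)** (*Some private, preventable risk*) There are vectors $F,B,G^{(0)},G^{(1)}\in\{0,1\}^n$, jointly distributed with $S$, such that:
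  1. $G^{(0)}-FB$ has the law of $Y^{(0)}$, and $(S,G^{(1)}-FBS)$ has the law of $(S,Y^{(1)})$;
  2. $F\le G^{(0)}\le G^{(1)}$, and $G^{(0)}=G^{(1)}$ when $S=\mathbf 1$;
  3. $B$ is independent of $(S,F,G^{(0)},G^{(1)})$ and has independent coordinates with means $\beta_i\in[\kappa,1-\kappa]$;
  4. $(F,G^{(0)})$ is independent of $S$, and $EF_i\ge\kappa$ for all $i$.

In (B2), $F_i=1$ means that the outcome of $i$ is decided by a private exposure $B_i$ that the intervention would block. Both conditions are properties of the observed law. In particular, (B2) says that one such mechanism could have produced the data, and it need not be the true one. Condition (B1) holds with $L=1$ whenever $Y^{(0)}$ is exchangeable, whatever the distribution of the outbreak size (Lemma A.4).

Our main example is the standard network epidemic.

- **(RF)** (*Reed–Frost outcomes*) In both arms, the law of the outcomes given $X$ and the receipts $d$ is as follows. Individual $i$ has an unavoidable outside infection with probability $\alpha_i$. If $d_i=0$, then $i$ also has an avoidable outside infection with probability $\beta_i$. Each unordered pair $\{i,k\}$ is open for transmission with probability $p_{ik}(d_i,d_k)\le p_{ik}(0,0)$. These events are independent. The infected individuals are those connected by open pairs to someone with an outside infection. The parameters are functions of $X$ satisfying
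$$
\kappa\le\beta_i\le1-\kappa,\qquad (1-\alpha_i)\prod_{k\ne i}\{1-p_{ik}(0,0)\}\ge\kappa .
$$

The investigator need not know the parameters, and the epidemic may be subcritical, critical or supercritical. The law of $S$ given $X$ is unrestricted.

### 4.2 Theoretical Properties

For a binary vector $V$, let
$$
\mathcal C(V)=\int_0^\infty\min\big\{\lambda_V(r),\sqrt{\lambda_V(r)}\big\}\,dr .
$$
Define the complexity and entropy of compliance per person, and a between-cluster term, by
$$
\mathcal C=\frac{E\,\mathcal C(S\mid X)}{n},\qquad
\mathcal H=\frac{H(S\mid X)}{n},\qquad
\mathcal B=E\big\{\mathrm{sd}(\bar S\mid X)\,\mathrm{sd}(\bar Y^{(0)}\mid X)\big\}.
$$
Let $c_\kappa=(\kappa/4)\,\phi(z_\kappa+1/2)$, where $\phi$ is the standard Normal density and $z_\kappa$ is its upper $\kappa$-quantile.

**Theorem 4.1.** *Suppose (A1)–(A5) hold and noncompliance is one-sided.*

*(a) Under (B1), $\mathcal W\le34\sqrt L\,\mathcal C+2\mathcal B$.*

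*(b) Under (B2), $\mathcal W\ge c_\kappa(\mathcal C-n^{-1/2})$.*

*(c) Under (B2), if every cluster contains a complier, then $\mathcal W_{\rm ind}\ge\kappa^2n^{-1}\sum_iE\,\mathrm{Var}(S_i\mid X)$.*

*(d) For every law of $(X,S)$, $\mathcal H^2/4\le\mathcal C\le\sqrt{\mathcal H}/2$.*

**Theorem 4.2.** *Suppose (A1)–(A5) and (RF) hold and noncompliance is one-sided. Then, for every law of compliance,*
$$
c_\kappa\big(\mathcal C-n^{-1/2}\big)\ \le\ \mathcal W\ \le\ \kappa^{-1}\big(97\,\mathcal C+2n^{-1/2}\big).
$$
*Consider a sequence of such trials with $n\to\infty$, $\kappa$ fixed, and $\pi_{\rm NT}$ and $\pi_{\rm CO}$ bounded away from zero. The widths of the sharp bounds on $\tau_{\rm NT}$ and $\tau_{\rm CO}$ tend to zero if and only if*
$$
H(S\mid X)=o(n).
$$

By the chain rule,
$$
H(S\mid X)=\sum_iH(S_i\mid X,S_1,\dots,S_{i-1}).
$$
This is the log-loss of the best classifier that may use the *compliance types of peers* as predictors. For identification, these types are therefore as useful as baseline covariates, even though they are never observed in a control cluster. In contrast, when every cluster has a complier, Theorem 4.1(c) shows that individual-level bounds shrink only if $X$ alone predicts compliance almost perfectly.

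The theorem also limits what any method can achieve. Under (B2) alone, $\mathcal W\ge c_\kappa(\mathcal H^2/4-n^{-1/2})$. If compliance has non-vanishing entropy per person, no use of the cluster structure closes the bounds.

## 5 Confidence Sets with List Classifiers

### 5.1 Construction

We now fix the $J$ clusters, so that only the assignment is random. Expectations in the definition of $\tau_{\rm NT}$ become averages over these clusters. Noncompliance may be two-sided.

For each cluster, the investigator uses covariates or external data to choose a risk prediction $p_j\in[0,1]^n$ and two penalties $f_j^\pm:\{0,1\}^n\to[0,n]$, each with minimum zero. Define
$$
\rho_j=(\mathbf 1-D_j^{(0)})(Y_j^{(0)}-p_j),\qquad
g_j^\pm(\rho)=\max_{s\in\{0,1\}^n}\{\pm\langle s,\rho\rangle-f_j^\pm(s)\}.
$$
Let $\mathrm{av}_z$ denote the average over the clusters assigned to $z$. Put
$$
\begin{aligned}
\widehat{\rm LB}&=n^{-1}\mathrm{av}_1\{\langle S_j,Y_j^{(1)}-p_j\rangle-f_j^+(S_j)\}-n^{-1}\mathrm{av}_0\,g_j^+(\rho_j),\\
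\widehat{\rm UB}&=n^{-1}\mathrm{av}_1\{\langle S_j,Y_j^{(1)}-p_j\rangle+f_j^-(S_j)\}+n^{-1}\mathrm{av}_0\,g_j^-(\rho_j),
\end{aligned}
$$
and let $\hat\pi=\mathrm{av}_1\bar S_j$ and $\epsilon=[\log(6/\alpha)/\{2\min(m,J-m)\}]^{1/2}$.

A *list classifier* maps $X$ to a nonempty set $K\subset\{0,1\}^n$ of candidate patterns. It uses the penalties $f^\pm(s)=\mathrm{dist}(s,K)$, the Hamming distance to the nearest candidate. An ordinary compliance classifier is a list of length one, and its penalty counts the misclassified individuals.

### 5.2 Theoretical Properties

**Theorem 5.1.** *For every finite population satisfying (A1)–(A5) and every choice of $p_j$ and $f_j^\pm$, the set*
$$
\{\tau\in[0,1]:\ \widehat{\rm LB}-6\epsilon\le\hat\pi\tau\le\widehat{\rm UB}+6\epsilon\}
$$
*contains $\tau_{\rm NT}$ with probability at least $1-\alpha$.*

**Theorem 5.2.** *Suppose in addition that the clusters are independent draws from a population, and that $p_j$ and $f_j^\pm$ are functions of $X_j$. Let $\ell=E(\widehat{\rm UB}-\widehat{\rm LB})$.*

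*(a) There is a choice, depending on the observed law, for which $\ell\le34\,\mathcal A_{\rm NT}$. Under one-sided noncompliance and (RF), the same choice gives $\ell\le C_\kappa(\mathcal W+n^{-1/2})$, where $C_\kappa$ depends only on $\kappa$.*

*(b) Suppose the spectrum of $R^{(0)}$ given $X$ is at most $L$. This holds with $L=8/\kappa^2$ under one-sided noncompliance and (RF). Then every list classifier with $|K|\le N$ gives*
$$
\ell\le\frac2nE\,\mathrm{dist}(S,K)+\frac2nE\|p-\mu^{(0)}\|_1+2\sqrt{\frac{L\log N}{n}} .
$$

The sampling margin $\epsilon$ does not depend on $n$. In part (b), a list of length $e^{o(n)}$ has vanishing cost, and misclassification is counted only for the best entry in each cluster.

## 6 Examples

Noncompliance is one-sided in all three examples.

**A different linear rule in each cluster.** Let $x_i\in\mathbb R^d$, with $d\le n$, be nonzero covariates centered within the cluster. Suppose $S_i=1\{\xi^\top x_i>0\}$, where $\xi$ is unobserved and varies across clusters with a symmetric density given $X$. Every cluster has a complier, and $P(S_i=1\mid X)=1/2$. Under (RF), individual-level bounds therefore have width at least $\kappa^2/4$.

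By Sauer's lemma, there are at most $(en/d)^d$ possible patterns. The sharp width is thus at most a constant, depending on $\kappa$, times $\{d\log(en/d)/n\}^{1/2}$. Theorem 5.2(b) applies to the list of all linear rules, with no knowledge of the law of $\xi$. If a fraction $\eta$ of individuals depart from their cluster's rule, the bound on $\ell$ increases by at most $2\eta$.

**Independent decisions and clumped outbreaks.** Suppose the $S_i$ are independent given $X$. Hoeffding's lemma and Lemma A.1(b) give $\lambda_S\le1/2$, so by Cauchy–Schwarz
$$
\mathcal A_{\rm NT}\le\{H(Y^{(0)}\mid X)/(8n)\}^{1/2}.
$$
By Theorem 3.2, the bounds close whenever the infection pattern has entropy $o(n)$. One example is a disease that infects either all or none of each of $o(n)$ wards. Such outcomes lack the private risk in (B2).

**Dependence that correlations miss.** Index the individuals by the nonzero vectors $i\in\{0,1\}^k$. Let $S_i=\xi^\top i \bmod 2$, with $\xi$ uniform on $\{0,1\}^k$. The $S_i$ are pairwise independent fair coins. Transport bounds based on covariance matrices (Gelbrich, 1990) cannot distinguish them from independent decisions. Yet $H(S)=\log(n+1)$, so under (RF) the sharp bounds close. For independent fair coins they do not.

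## 7 Conclusion

Predicting individual compliance is sufficient for learning network effects in a CRT, but it is not necessary. For any observed law, confounding between compliance and infection is limited by the overlap of their information spectra. For the epidemics in (RF) with one-sided noncompliance, the joint entropy of compliance decides whether the effects become identified.

We offer two suggestions for practice. First, investigators should record variables that describe how refusal is arranged within a cluster, such as addresses or group memberships, even if these do not predict who refuses. Second, they should examine how well a simple rule fits compliance separately in each treated cluster. That error, rather than the pooled classification error, enters Theorem 5.2(b).

Our results have limitations. The universal constants are large, so numerical bounds should be computed as in Section 5. The converse covers only one-sided noncompliance under (B2), and we do not show that the term $\mathcal B$ is necessary. Finally, we do not address how many clusters are needed to learn good penalties when no structure is known beforehand.

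# Supplementary Material

Section A states four lemmas, Section B proves the theorems, and Section C proves the lemmas.

## A Useful Lemmas

**Lemma A.1.** *Let $V$ be finitely valued.*

*(a) The infimum defining $\mathcal E_V(r)$ is attained by a finitely valued $U$. The function $\mathcal E_V$ is convex, nonincreasing and continuous, and it vanishes at $H(V)$. Hence $\mathcal E_V(r)=\int_r^\infty\lambda_V$.*

*(b) If $\log Ee^{\langle a,V-EV\rangle}\le k\|a\|^2$ for all $a\in\mathbb R^n$, then $\lambda_V\le4k$.*

*(c) If $U$ attains $\mathcal E_V(r)$ and $T$ is independent of $U$ given $V$, then*
$$
E\|E(V\mid U,T)-E(V\mid U)\|^2\le\lambda_V(r)\,I(V;T).
$$

For $V\in\{0,1\}^n$ and an independent standard Normal vector $\Gamma$, define
$$
\Phi_V(s)=\inf_U\{I(V;U)+sE\|V-E(V\mid U)\|^2\},\qquad
\Psi(V)=\int_0^1\frac{\Phi_V(t^2)}{t^2}\,dt,
$$
and $M_V(u)=E\|V-E(V\mid uV+\Gamma)\|^2$.

**Lemma A.2.** $\ \Phi_V(1)\le\mathcal C(V)\le\Psi(V)\le2\int_0^1M_V(u)\,du$.

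**Lemma A.3.** *Let $V\in\{0,1\}^n$ have any law. Let $w_i\ge\kappa$, and let $\nu$ be the product of Bernoulli laws with means $\beta_i\in[\kappa,1-\kappa]$. There is a joint law of $(V,B^{(0)},B^{(1)})$ under which $B^{(0)}$ and $B^{(1)}$ each have law $\nu$, $B^{(1)}$ is independent of $V$, $B^{(0)}\ge B^{(1)}V$, and*
$$
\sum_iw_i\,\mathrm{Cov}(V_i,B_i^{(0)})\ge c_\kappa\Psi(V).
$$

**Lemma A.4.** *(a) Open the edges of a finite graph independently with arbitrary probabilities. Independently, seed each vertex $i$ with probability $1-e^{-h_i}$, where $h_i\ge h$ and $0<h\le1$. Let $Y_i$ indicate that the open component of $i$ contains no seed. Then, for all $a\in\mathbb R^n$,*
$$
\log Ee^{\langle a,Y-EY\rangle}\le2\|a\|^2/h^2 .
$$

*(b) If $Y\in\{0,1\}^n$ is exchangeable, then $\log Ee^{\langle a,Y-\bar Y\mathbf 1\rangle}\le\|a\|^2/4$ for all $a$.*

## B Proof of Theorems in the Main Paper

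### B.1 Proof of Theorem 3.1

Fix $r>0$ and let $r_k=2^{-k}r$ for $k\ge0$. Let $U_k$ attain $\mathcal E_V(r_k)$ and let $U_k'$ attain $\mathcal E_W(r_k)$. Generate all these variables independently given $(V,W)$, each $U_k$ from $V$ alone and each $U_k'$ from $W$ alone. Put
$$
V_k=E(V\mid U_k),\qquad W_k=E(W\mid U_k'),\qquad Q_k=E\langle V-V_k,W-W_k\rangle .
$$
Let $a_k=\lambda_V(r_k)^{1/2}$ and $b_k=\lambda_W(r_k)^{1/2}$. Both are nondecreasing in $k$.

We have $E\|V_k-EV\|^2=\mathcal E_V(0)-\mathcal E_V(r_k)\to0$, and likewise for $W$. Hence $Q_k\to\mathrm{Cov}(V,W)$. For $k\ge1$,
$$
Q_k-Q_{k-1}=E\langle V_{k-1}-V_k,\,W-W_k\rangle+E\langle V-V_{k-1},\,W_{k-1}-W_k\rangle. \tag{1}
$$

Let $T=(U_{k-1},U_k)$. Two applications of Lemma A.1(c) give
$$
E\|E(V\mid T)-V_k\|^2\le2a_k^2r_k,\qquad E\|E(V\mid T)-V_{k-1}\|^2\le a_{k-1}^2r_k .
$$
By the triangle inequality,
$$
(E\|V_{k-1}-V_k\|^2)^{1/2}\le(1+\sqrt2)\,a_k\sqrt{r_k}. \tag{2}
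$$

Since $V_{k-1}-V_k$ is a function of $T$, we may replace $W$ by $E(W\mid U_k',T)$ in the first term of (1). The variable $T$ is independent of $U_k'$ given $W$. Data processing and the conditional independence of $U_{k-1}$ and $U_k$ give
$$
I(W;T)\le I(V;T)\le r_{k-1}+r_k=3r_k .
$$
By (2), Lemma A.1(c) and Cauchy–Schwarz, the first term of (1) is at most $\sqrt3(1+\sqrt2)a_kb_kr_k$ in absolute value. Exchanging the roles of $V$ and $W$, and using $a_{k-1}\le a_k$, gives the same bound for the second term. Because the spectra are nonincreasing,
$$
|Q_k-Q_{k-1}|\le4\sqrt3(1+\sqrt2)\int_{r_k/2}^{r_k}\sqrt{\lambda_V\lambda_W}.
$$
The constant is less than 17. Summing over $k$ gives
$$
|\mathrm{Cov}(V,W)|\le17\int_0^r\sqrt{\lambda_V\lambda_W}+|Q_0| .
$$

If $r\ge H(V)$, then $Q_0=0$, which proves the first claim. If $V$ is binary, then $E\|V-V_0\|_1=2E\|V-V_0\|^2$. For $W\in[-1,1]^n$ this gives $|Q_0|\le4\mathcal E_V(r)$. Taking the infimum over $r$, with $r=0$ included by continuity, proves the second claim. ∎

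### B.2 Proof of Theorem 3.2

By (A4), $S(\mathbf 1-D^{(0)})=S$ and $AD^{(1)}=A$. Therefore
$$
n(\theta_{\rm NT}-\theta_{\rm NT}^\circ)=-E\langle S,R^{(0)}\rangle,\qquad
n(\theta_{\rm AT}-\theta_{\rm AT}^\circ)=E\langle A,R^{(1)}\rangle .
$$
Each $R^{(z)}$ lies in $[-1,1]^n$ and has mean zero given $X$. Apply Theorem 3.1 given $X$ and average. The result for compliers follows by subtraction from $\theta_{\rm ITT}$. ∎

### B.3 Proof of Theorem 4.1

We argue given $X$ and average at the end of each part.

**(a)** Let $W=Y^{(0)}-\bar Y^{(0)}\mathbf 1$. The only unidentified part of $n\theta_{\rm NT}$ is, up to sign,
$$
\mathrm{Cov}(S,Y^{(0)})=\mathrm{Cov}(S,W)+n\,\mathrm{Cov}(\bar S,\bar Y^{(0)}).
$$
Taking $r=\inf\{u:\lambda_S(u)\le1\}$ in the definition of the affinity gives $\mathcal A(S,W)\le\sqrt L\,\mathcal C(S)$. Apply Theorem 3.1 to the first term and Cauchy–Schwarz to the second. The width is at most twice the resulting bound. This argument covers all couplings of $S$ and $Y^{(0)}$, whether or not they are compatible.

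**(b)** By parts 1 and 2 of (B2), the choice $Y^{(0)}=G^{(0)}-FB$ and $Y^{(1)}=G^{(1)}-FBS$ defines a compatible law. We construct a second one.

Let $\delta=P(S=\mathbf 1)$. If $\delta=1$, then $\mathcal C(S)=0$ and we leave the law unchanged. Otherwise, let $V$ have the law of $S$ given $S\ne\mathbf 1$, and let $w_i=EF_i$.

Keep the joint law of $(S,F,G^{(0)},G^{(1)})$ and generate $(B^{(0)},B^{(1)})$ from $S$ alone. On $\{S\ne\mathbf 1\}$, use the conditional law from Lemma A.3. On $\{S=\mathbf 1\}$, draw $B^{(0)}=B^{(1)}$ from $\nu$. Set
$$
Y^{(0)}=G^{(0)}-FB^{(0)},\qquad Y^{(1)}=G^{(1)}-FB^{(1)}S. \tag{3}
$$
This law is compatible, for the following reasons.

- $B^{(1)}$ has law $\nu$ and is independent of $(S,F,G^{(1)})$, so the treated margin is unchanged.
- $B^{(0)}$ has law $\nu$. By part 4 of (B2), $(S,B^{(0)})$ is independent of $(F,G^{(0)})$. So the control margin is unchanged.
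- (A5) holds because $G^{(0)}\le G^{(1)}$ and $B^{(0)}\ge B^{(1)}S$.
- (A3) holds because $Y^{(0)}=Y^{(1)}$ on $\{S=\mathbf 1\}$.

Passing from the first law to the second increases $n\theta_{\rm NT}$ by
$$
\sum_iw_iE\{S_i(B_i^{(0)}-\beta_i)\}\ge(1-\delta)\,c_\kappa\Psi(V). \tag{4}
$$

It remains to compare $V$ with $S$. One way to describe $S$ is to reveal whether $S=\mathbf 1$ and, if not, to give a description of $V$. Hence $\Phi_S(s)\le\log2+(1-\delta)\Phi_V(s)$. The empty description gives $\Phi_S(s)\le sn/4$. Therefore
$$
\mathcal C(S)\le\Psi(S)\le\int_0^\infty\min\Big(\frac n4,\frac{\log2}{t^2}\Big)dt+(1-\delta)\Psi(V)\le\sqrt n+(1-\delta)\Psi(V).
$$
Combining this with (4) proves (b).

**(c)** Use (3) with
$$
B_i^{(1)}=1\{\zeta_i\le\beta_i\},\qquad B_i^{(0)}=1\{\zeta_i\le\beta_i+\kappa(S_i-ES_i)\},
$$
where the $\zeta_i$ are independent uniform variables, independent of everything else. The treated margin and the law of each $Y_i^{(0)}$ are unchanged. Assumption (A5) holds as before, and (A3) is vacuous because $S\ne\mathbf 1$. The left side of (4) now equals $\kappa\sum_iw_i\mathrm{Var}(S_i)$, and $w_i\ge\kappa$.

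**(d)** The spectrum $\lambda_S$ vanishes beyond $H(S)$ and integrates to at most $n/4$. By Cauchy–Schwarz, $\mathcal C(S)\le\{nH(S)/4\}^{1/2}$.

Conversely, let $U$ attain $\Phi_S(1)$. By Lemma A.2, its information and its squared error are both at most $\mathcal C(S)$. The inequality $\log(1/q)\le(1-q)/\sqrt q$ shows that a Bernoulli($q$) variable has entropy at most $\{2q(1-q)\}^{1/2}$. Thus
$$
H(S)\le I(S;U)+\sum_iH(S_i\mid U)\le\mathcal C(S)+\{2n\,\mathcal C(S)\}^{1/2}\le2\{n\,\mathcal C(S)\}^{1/2},
$$
where the last step uses $\mathcal C(S)\le n/4$. Average both bounds over $X$ using Jensen's inequality. ∎

### B.4 Proof of Theorem 4.2

Under control, each individual has an outside infection with probability at least $\kappa\ge1-e^{-\kappa}$. So Lemma A.4(a) applies to $Y^{(0)}$ with $h=\kappa$. Its conclusion also holds for the orthogonal projection $Y^{(0)}-\bar Y^{(0)}\mathbf 1$. By Lemma A.1(b), both vectors have spectrum at most $8/\kappa^2$, which gives (B1). Lemma A.4(a) also gives $\mathrm{Var}(\bar Y^{(0)}\mid X)\le4/(\kappa^2n)$, so $\mathcal B\le1/(\kappa\sqrt n)$.

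To verify (B2), generate the following independently of each other and of $S$: the unavoidable infections, a uniform variable $\zeta_{ik}$ for each pair, and two copies $B,B'$ of the avoidable exposures. Under receipts $d$, open the pair $\{i,k\}$ if $\zeta_{ik}\le p_{ik}(d_i,d_k)$.

Let $F_i=1$ if $i$ has no unavoidable infection and no open pair under $d=0$. Use $B_i$ as the avoidable exposure of $i$ if $F_i=1$, and use $B_i'$ otherwise. This produces the law in (RF) in both arms.

Let $G^{(z)}$ be the outcome under $D^{(z)}$ when $B$ is replaced by zero. An individual with $F_i=1$ is isolated in both arms, so part 1 of (B2) holds and $F\le G^{(0)}$. Treatment receipt only removes open pairs and outside infections, and it removes none when $S=\mathbf 1$. This gives part 2. Parts 3 and 4 follow from the construction and the two positivity conditions in (RF).

The displayed bounds now follow from Theorem 4.1(a) and (b), since $34\sqrt8<97$. The equivalence follows from Theorem 4.1(d). ∎

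### B.5 Proof of Theorem 5.1

By (A4),
$$
\langle S_j,Y_j^{(1)}-Y_j^{(0)}\rangle=\langle S_j,Y_j^{(1)}-p_j\rangle-\langle S_j,\rho_j\rangle .
$$
By definition, $\pm\langle S_j,\rho_j\rangle\le f_j^\pm(S_j)+g_j^\pm(\rho_j)$. Hence $E\,\widehat{\rm LB}\le\theta_{\rm NT}\le E\,\widehat{\rm UB}$, where the expectations are over the assignment.

After division by $n$, the treated terms of each bound lie in an interval of length 3, and the control terms lie in $[-1,1]$. By Hoeffding (1963), the mean of $k$ draws without replacement from an interval of length $b$ exceeds its expectation by more than $b\epsilon$ with probability at most $e^{-2k\epsilon^2}$. Apply this to the relevant tail of each of the four averages and to both tails of $\hat\pi$. With probability at least $1-\alpha$,
$$
\widehat{\rm LB}-5\epsilon\le\theta_{\rm NT}\le\widehat{\rm UB}+5\epsilon,\qquad|\hat\pi-\pi_{\rm NT}|\le\epsilon .
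$$
The result follows because $\theta_{\rm NT}=\pi_{\rm NT}\tau_{\rm NT}$ and $0\le\tau_{\rm NT}\le1$. ∎

### B.6 Proof of Theorem 5.2

We have $n\ell=E\{f^+(S)+f^-(S)+g^+(\rho)+g^-(\rho)\}$. Again we argue given $X$.

**(a)** Take $p=\mu^{(0)}$, so that $\rho=R^{(0)}$. By linear programming duality, the maximum of $E\langle S,R^{(0)}\rangle$ over all couplings equals $Ef(S)+Eg(R^{(0)})$ for some $f,g$ with $f(s)+g(\rho)\ge\langle s,\rho\rangle$ on the supports.

Replace $f(s)$, for every $s$, by the maximum of $\langle s,\rho\rangle-g(\rho)$ over the support of $R^{(0)}$. This preserves feasibility and optimality. The new $f$ changes by at most one when a coordinate of $s$ changes. Hence $f^+=f-\min f$ is an allowed penalty, and $g^+\le g+\min f$ on the support. Define $f^-$ in the same way from $-R^{(0)}$.

With these choices, $n\ell$ is the range of $E\langle S,R^{(0)}\rangle$ over all couplings. Sections B.2–B.4 bound $\ell$ by $34\mathcal A_{\rm NT}$ and, under one-sided noncompliance and (RF), by $\kappa^{-1}(97\mathcal C+2n^{-1/2})$. In the latter case, $\mathcal C\le\mathcal W/c_\kappa+n^{-1/2}$ by Theorem 4.2.

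**(b)** Since $|\langle s-k,\rho\rangle|\le\|s-k\|_1$, we have
$$
g^\pm(\rho)=\max_{k\in K}\pm\langle k,\rho\rangle\le\max_{k\in K}\pm\langle k,R^{(0)}\rangle+\|p-\mu^{(0)}\|_1 .
$$
Let $T$ be a maximizer on the right. Then $I(R^{(0)};T)\le\log N$ and $\|T\|^2\le n$. Lemma A.1(c) with $r=0$ gives
$$
|E\langle T,R^{(0)}\rangle|=|E\langle T,E(R^{(0)}\mid T)\rangle|\le(nL\log N)^{1/2}.
$$
Summing over the two signs proves the bound. The value of $L$ under (RF) was obtained in Section B.4. ∎

## C Proof of Lemmas in the Supplementary Material

### C.1 Proof of Lemma A.1

A description $U$ induces a distribution of posteriors on a compact simplex, with barycenter equal to the law of $V$. Every such distribution arises from some $U$. The information and the squared error are both integrals of continuous functions against this distribution. The attainable pairs therefore form a compact convex set, and by Carathéodory's theorem each is attained with finite support. Taking $U=V$ gives $\mathcal E_V(H(V))=0$. This proves (a), except for continuity at zero.

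For (b), let $v_u=E(V\mid U=u)-EV$. The Donsker–Varadhan inequality gives
$$
\langle a,v_u\rangle\le\mathrm{KL}(P_{V\mid U=u}\,\|\,P_V)+k\|a\|^2 .
$$
Take $a=v_u/(2k)$ and average over $u$. This yields $\mathcal E_V(0)-\mathcal E_V(r)\le4kr$, and (b) follows by convexity. Every bounded vector satisfies the hypothesis of (b) for some $k$, so $\mathcal E_V$ is also continuous at zero.

For (c), conditional independence gives $I(V;U,T)\le r+I(V;T)$. By orthogonality of conditional expectations, the left side of the claim is at most $\mathcal E_V(r)-\mathcal E_V\{r+I(V;T)\}$. By convexity, this is at most $\lambda_V(r)I(V;T)$. ∎

### C.2 Proof of Lemma A.2

By Lemma A.1(a),
$$
\Phi_V(s)=\min_r\{r+s\mathcal E_V(r)\}=\int_0^\infty\min\{1,s\lambda_V(r)\}\,dr .
$$
The first inequality follows from $\min(1,\lambda)\le\min(\lambda,\sqrt\lambda)$. For the second, the integral $\int_0^1\min(t^{-2},\lambda)\,dt$ equals $\lambda$ when $\lambda\le1$, and equals $2\sqrt\lambda-1\ge\sqrt\lambda$ otherwise.

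For the third, we use the identity $I(V;tV+\Gamma)=\int_0^tuM_V(u)\,du$ of Guo et al. (2005). Taking $U=tV+\Gamma$ in $\Phi_V(t^2)$ and changing the order of integration gives
$$
\Psi(V)\le\int_0^1(1-u)M_V(u)\,du+\int_0^1M_V(t)\,dt\le2\int_0^1M_V(u)\,du .\qquad∎
$$

### C.3 Proof of Lemma A.3

Write $c(v,b)=\sum_iw_iv_ib_i$. Let $\gamma$ be the maximum of $\sum_iw_i\mathrm{Cov}(V_i,B_i)$ over couplings of $V$ with $B\sim\nu$.

*Step 1: the size of $\gamma$.* By duality, the maximum of $Ec(V,B)$ equals $Ef(V)+Eg(B)$ for some $f$, where $g(b)=\max_v\{c(v,b)-f(v)\}$ and $v$ ranges over the support of $V$. Put
$$
\Delta(v,b)=f(v)+g(b)-c(v,b)\ge0 .
$$
Then $\gamma=E\Delta(V,B)$ when $V$ and $B$ are independent.

Raising $b_i$ from 0 to 1 increases $g$ by $w_i\hat v_i(b)$, where $\hat v_i(b)\in[0,1]$ does not depend on $b_i$. Hence changing $b_i$ from $1-v_i$ to $v_i$ decreases $\Delta(v,b)$ by exactly $w_i|v_i-\hat v_i(b)|$.

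Choose $t_i$ with $P(\Gamma_i>t_i)=\beta_i$, so that $|t_i|\le z_\kappa$. For $0\le u\le1$, set
$$
B_i(u)=1\{u(V_i-1/2)+\Gamma_i>t_i\}.
$$
The vector $B(0)$ has law $\nu$ and is independent of $V$. Given $V$, the coordinates of $B(u)$ are independent, and $P\{B_i(u)=V_i\mid V\}$ has derivative at least $\phi(z_\kappa+1/2)/2$ in $u$. The conditional mean of $\Delta$ is multilinear in these probabilities. Therefore
$$
-\frac d{du}E\Delta\{V,B(u)\}\ge2c_\kappa\sum_iE\big|V_i-\hat v_i\{B(u)\}\big|\ge2c_\kappa M_V(u).
$$
The last step holds because $B(u)$ is a function of $uV+\Gamma$, and $|x|\ge x^2$ on $[-1,1]$. Integrating over $u$, and using $\Delta\ge0$ and Lemma A.2, gives $\gamma\ge c_\kappa\Psi(V)$.

*Step 2: a monotone optimal coupling.* For $\eta>0$, consider the coupling that maximizes $Ec(V,B)-\eta I(V;B)$. It has the form $x(v)y(b)e^{c(v,b)/\eta}$ with $x,y>0$. This is its first-order condition, and such scalings exist by Sinkhorn (1967). Under this coupling,
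$$
P(V=v\mid B=b)=\frac{x(v)e^{c(v,b)/\eta}}{\sum_{v'}x(v')e^{c(v',b)/\eta}} .
$$
If $v_i=1$, raising $b_i$ multiplies the numerator by $e^{w_i/\eta}$ and the denominator by at most that factor. So the ratio is nondecreasing in $b_i$. Any limit point as $\eta\to0$ attains $\gamma$ and keeps this monotonicity. Let $(V,B^{(0)})$ have such a limiting law.

*Step 3: construction of $B^{(1)}$.* Fix $v$ and let $\mathcal I=\{i:v_i=1\}$. Given $V=v$, the density of $B^{(0)}$ with respect to $\nu$ is proportional to $P(V=v\mid B^{(0)}=b)$. Integrating out the coordinates outside $\mathcal I$ shows that $B^{(0)}_{\mathcal I}$ has a nondecreasing density with respect to the product law $\nu_{\mathcal I}$.

Nondecreasing functions are nonnegatively correlated under a product law (Harris, 1960). Hence the conditional law of $B^{(0)}_{\mathcal I}$ stochastically dominates $\nu_{\mathcal I}$. By Strassen (1965), we can draw $B^{(1)}_{\mathcal I}\le B^{(0)}_{\mathcal I}$ with conditional law $\nu_{\mathcal I}$. Draw the remaining coordinates of $B^{(1)}$ independently with means $\beta_i$. Then $B^{(1)}$ has law $\nu$ given $V=v$ for every $v$, and $B^{(0)}\ge B^{(1)}V$. ∎

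### C.4 Proof of Lemma A.4

**(a)** The coordinates with $|a_i|>h$ contribute at most $\sum_{i:|a_i|>h}a_i^2/h$ to $\langle a,Y-EY\rangle$, whatever the value of $Y$. It therefore suffices to treat $\max_i|a_i|\le h$.

Let $C_i$ be the open component of $i$, and write $h(C)=\sum_{i\in C}h_i$. The conditional mean of $\langle a,Y\rangle$ given the edges is
$$
Z=\sum_ia_ie^{-h(C_i)} .
$$

*The seeds.* A Bernoulli($q$) variable $\xi$ satisfies
$$
\log Ee^{t(\xi-q)}\le\frac{t^2}{4\log(1/q)} .
$$
For $q\ge1/2$, this follows from Hoeffding's lemma. For $q<1/2$, it follows from the bound $(1-2q)t^2/[4\log\{(1-q)/q\}]$ (Kearns and Saul, 1998; Berend and Kontorovich, 2013) and the inequality $-\log(1-q)\le2q\log(1/q)$.

Given the edges, the components escape infection independently. Thus
$$
\log E\big(e^{\langle a,Y\rangle-Z}\mid\text{edges}\big)\le\sum_C\frac{(\sum_{i\in C}a_i)^2}{4h|C|}\le\frac{\|a\|^2}{4h}. \tag{5}
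$$

*The edges.* Let $Z_l$ be the value of $Z$ when edge $l$ is closed. It differs from $Z$ only if $l$ is a bridge of an open component $C$. Root a spanning tree of $C$ at a centroid. Each bridge then cuts off a subtree $T_l$ with $|T_l|\le|C|/2$, and
$$
|Z-Z_l|\le\|a_{T_l}\|_1e^{-h|T_l|}+\|a_{C\setminus T_l}\|_1e^{-h|C\setminus T_l|}\le2/e<1 .
$$
The subtrees containing a given vertex are nested, so they have distinct sizes. Also, $C$ has fewer than $|C|$ bridges. By Cauchy–Schwarz,
$$
\sum_l(Z-Z_l)^2\le2\|a\|^2\Big(\sum_{k\ge1}ke^{-2hk}+\max_{k\ge1}k^2e^{-hk}\Big)
\le2\Big(\frac14+\frac4{e^2}\Big)\frac{\|a\|^2}{h^2}\le\frac{1.6\|a\|^2}{h^2}.
$$
Call the last quantity $v$.

The modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6) states that, for a function $Z$ of independent variables and any $Z_l$ not depending on the $l$th variable,
$$
E(tZe^{tZ})-Ee^{tZ}\log Ee^{tZ}\le\sum_lE\big[e^{tZ}\psi\{-t(Z-Z_l)\}\big],\qquad\psi(x)=e^x-x-1 .
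$$
Since $\psi(x)\le x^2$ on $[-1,1]$, the right side is at most $t^2vEe^{tZ}$ for $0<t\le1$. Equivalently, the derivative of $t^{-1}\log Ee^{t(Z-EZ)}$ is at most $v$. Integrating gives $\log Ee^{Z-EZ}\le v$. Adding (5) proves (a).

**(b)** Given $\bar Y$, the vector $Y$ indicates a uniformly random subset of fixed size. Its coordinates are therefore negatively associated (Joag-Dev and Proschan, 1983). If all $a_i$ have the same sign, the conditional moment generating function is at most the product of the marginal ones. Hoeffding's lemma then gives the bound $\|a\|^2/8$. For general $a$, split it into its positive and negative parts and apply Cauchy–Schwarz. ∎
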